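\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\XN}{X^{N}}
\newcommand{\YN}{Y^{N}}
\newcommand{\ZN}{Z^{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Pe}{P_{\mathcal{E}}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\CA}{C_{\mathrm{ACFP}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks
\begin{document}

\begin{center}
\textbf{\Large Rate, Distortion and Search Complexity of Active Content Fingerprinting in Two Index Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Active content fingerprinting modifies a content slightly before its release, so that more items can be identified and each can be found faster. The identification capacity is known, but the scheme that attains it searches the whole database.

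We determine how much search a given modification distortion saves, for memoryless sources and channels and in two index models. For finite alphabets and non-adaptive indexes that store item labels in near-linear memory, we find the exact trade-off between identification rate, distortion and search exponent. For finite alphabets and arbitrarily coded near-linear memories with few adaptive reads, we find the exact trade-off between rate, distortion and page size. The latter yields a sharp threshold for linear memory and short pages. Below a rate $C_0(\Delta)$, a constant number of reads and time polynomial in the content length suffice. Above it, the number of reads is at least proportional to the content length. For a Gaussian source and channel we solve both models explicitly, the first one whenever the memory exponent does not exceed the search exponent.
\end{abstract}

\section{Introduction}
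An identification system has to recognize one of $M$ enrolled items from a noisy observation of length $N$ \cite{WKGL}. Since $M$ can be exponential in $N$, the cost of searching the database matters as much as the identification rate.

In \emph{passive content fingerprinting} (PCFP) the contents are taken as they are. For this case, Willems \cite{W09} and Farhadzadeh and Willems \cite{FW16} characterized the search and memory complexity of clustering-based decoders. Dubiner \cite{Dub} studied bucketing schemes. Laarhoven \cite{Laa} and Andoni et al.\ \cite{ALRW} obtained time--space trade-offs for random points on a sphere.

\emph{Active content fingerprinting} (ACFP) allows each content to be modified within a distortion $\Delta$. It was introduced to improve both performance and complexity \cite{VFKH,FV14}, and it has since been applied to large image indexes \cite{FDJF}. Farhadzadeh, Willems and Voloshynovskiy \cite{FWV} found its identification capacity $\CA(\Delta)$, and they compared particular encoding strategies in \cite{FWV2}. The capacity places no limit on the search. At the other extreme, digital watermarking needs no search, but its rate is only the capacity of Gel'fand and Pinsker \cite{GP} and Costa \cite{Costa}. To our knowledge, the best trade-off between rate, distortion and search was not known.

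The goal of this paper is to find that trade-off for memoryless sources and channels. We prove three results.
\begin{itemize}
\item For finite alphabets, Theorem~\ref{thm:slot} gives the optimal search exponent at every rate and distortion, among non-adaptive indexes that store $M2^{o(N)}$ item labels.
\item For finite alphabets, Theorem~\ref{thm:page} gives the exact region for \emph{arbitrary} data structures of near-linear size that are read a few times, adaptively. In particular it gives the supremum of the rates at which a constant number of short reads from linear memory can identify an item.
\item For a Gaussian source and channel, Theorem~\ref{thm:gauss} solves both problems explicitly. It also covers indexes with $2^{N\sigma}$ entries per item and search exponent $\tau$, provided that $\sigma\le\tau$. For $\sigma>\tau$ it gives only an upper bound.
\end{itemize}
The converses allow the encoder to modify all contents jointly, and they give the decoder free access to any summary of the database of $o(MN)$ bits. The optimal schemes need neither.

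Several ingredients come from earlier work. Clusters that depend on both the item and the observation appear in \cite{Dub,FW16}, and data-dependent hashing with a short description is treated in \cite{AR}. The auxiliary variable in our converse follows \cite{GP}. The expression for our threshold appears as an achievable secret-key rate in Khisti, Diggavi and Wornell \cite{KDW}, when their eavesdropper is absent. The converse for arbitrary data structures combines the cell sampling of Panigrahy, Talwar and Wieder \cite{PTW} with a change of measure as in \cite{TW}. The argument of \cite{PTW} rests on the noisy versions of a random point being scattered over many cells. An active encoder can prevent this, so our proof instead extracts a cell on which they concentrate.

Section~\ref{sec:model} describes the two models and states the results for finite alphabets. Section~\ref{sec:proof} proves them and then treats the Gaussian source. Section~\ref{sec:concl} concludes.

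\textbf{Notations:}
Capital letters denote random variables and lower case letters their values. We write $\XN=(X_1,\dots,X_N)$ and $X_{n+1}^N=(X_{n+1},\dots,X_N)$, and we drop the superscript on realizations. Logarithms have base 2, and $[r]^+=\max\{r,0\}$. A conditional divergence such as $D(P_{Z|UXY}\|Q_c)$ is averaged over the conditioning variables, with $Q_c$ evaluated at the input $Y$.

\section{Model Description}
\label{sec:model}
The source, the channel and the distortion are those of \cite{FWV}. The content-sequences $\XN(1),\dots,\XN(M)$ are independent, with i.i.d.\ symbols drawn from $Q_s$. The distortion matrix $D_{xy}$ has finite non-negative entries. Alphabets are finite, except in Section~\ref{sec:gauss}.

At enrollment, a possibly randomized encoder sees all $M$ contents. It produces the modified sequences $\YN(1),\dots,\YN(M)$ and an index. We write $\Omega$ for the collection of the contents, the modified sequences and the index. An item $W$ is then drawn uniformly and independently of $\Omega$. Put $\XN=\XN(W)$ and $\YN=\YN(W)$. A memoryless channel $Q_c(z|y)$ turns $\YN$ into $\ZN$, and a deterministic decoder outputs $\widehat W$. We require
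\begin{equation}
\label{eq:basic}
\frac1N E\Big[\sum_{n=1}^N D_{xy}(X_n,Y_n)\Big]\le\Delta+\epsilon,\qquad
\log M\ge N(R-\epsilon),\qquad \Pe\le\epsilon,
\end{equation}
where $\Pe=\Pr\{\widehat W\neq W\}$. Every index may include a \emph{directory} $A$ of at most $\epsilon MN$ bits. It can depend on the whole database in any way, and the decoder reads it at no cost. It may hold learned centroids or hash functions, for example. Codebooks fixed in advance are also free. The rest of the index has one of two forms.

\emph{Slot index.} There is a finite table of slots. Each slot is empty or holds the label of one item, and at most $S$ slots are occupied. From $(A,\ZN)$ the decoder selects at most $T$ slots. It must output a label found in them or declare an error. In choosing among these labels it may consult the entire database. A bucket is a group of slots, so the model includes inverted files and multi-probe hash tables with prescribed bucket capacities. A non-negative quadruple $(R,\Delta,\tau,\sigma)$ is \emph{achievable} if for every $\epsilon>0$ and all large $N$ some system satisfies \eqref{eq:basic} and
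\[
T\le 2^{N(\tau+\epsilon)},\qquad S\le M2^{N(\sigma+\epsilon)}.
\]
We call $\tau$ the search exponent and $\sigma$ the memory exponent.

\emph{Page index.} There are $S$ pages of $B$ bits each, with arbitrary contents, and $SB\le\Lambda MN$ for an overhead factor $\Lambda\ge2$. The decoder reads at most $k$ pages, where $k\ge1$. Each address may depend on $A$, on $\ZN$ and on the pages already read. The decoder sees nothing else of the database. This is the cell-probe model. A non-negative triple $(R,\Delta,\beta)$ is \emph{achievable} if for every $\epsilon>0$ and all large $N$ some system satisfies \eqref{eq:basic} and
\[
B\le 2^{N(\beta+\epsilon)},\qquad k\log\Lambda\le\epsilon N.
\]
The second condition allows $o(N)$ reads from $O(MN)$ bits, or a constant number of reads from $M2^{o(N)}$ bits.

\subsection{Statement of Results}
Let $\calP(\Delta)$ be the set of distributions
\begin{equation}
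\label{eq:factor}
P(u,x,y,z)=Q_s(x)P_t(u,y\mid x)Q_c(z\mid y)
\end{equation}
with $E[D_{xy}(X,Y)]\le\Delta$, where $U$ takes at most $|\calX||\calY|+1$ values.

\begin{theorem}
\label{thm:slot}
For finite alphabets, $(R,\Delta,\tau,0)$ is achievable with a slot index if and only if some distribution in $\calP(\Delta)$ satisfies
\[
R\le I(Y;Z),\qquad \tau\ge\max\{R,I(U;X)\}-I(U;Z).
\]
\end{theorem}

\begin{theorem}
\label{thm:page}
For finite alphabets, $(R,\Delta,\beta)$ is achievable with a page index if and only if some distribution in $\calP(\Delta)$ satisfies
\[
R\le I(Y;Z),\qquad R\le I(U;Z)+\beta,\qquad I(U;X)\le I(U;Z).
\]
Every achievable triple can be achieved with a single read.
\end{theorem}

For $\tau\ge R$ or $\beta\ge R$, a constant $U$ gives back the capacity $\CA(\Delta)=\max I(Y;Z)$ of \cite{FWV}. For $\tau=0$ or $\beta=0$, both theorems give the largest rate
\[
C_0(\Delta)=\max\{I(U;Z):P\in\calP(\Delta),\ I(U;X)\le I(U;Z)\}.
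\]
For comparison, the watermarking capacity is $\max\,[I(U;Z)-I(U;X)]$. A watermark loses the term $I(U;X)$ to host interference, whereas a fingerprint uses that information to tell items apart.

\begin{corollary}
\label{cor}
Let the alphabets be finite and let $\calP(\Delta)$ be non-empty.
\begin{enumerate}
\item[(a)] If $R<C_0(\Delta)$, then for every $\epsilon>0$ and all large $N$ some system satisfies \eqref{eq:basic} with $O(MN)$ bits of memory and $O(1)$ reads of $O(N)$ bits. Modifying or identifying a content takes a number of arithmetic operations polynomial in $N$.
\item[(b)] If $R>C_0(\Delta)$, there is an $\epsilon>0$ such that, for all large $N$, every page index with $B\le2^{\epsilon N}$ that satisfies \eqref{eq:basic} needs $k>\epsilon N/\log\Lambda$ reads.
\end{enumerate}
\end{corollary}

\section{Proof}
\label{sec:proof}
We prove the converses first and achievability second. The Gaussian case reuses both arguments, so we say where finite alphabets are needed.

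\subsection{Converse Part}
\label{sec:conv}
Consider any sequence of systems that meet the requirements with $N\to\infty$ and $\epsilon\to0$. Increasing $\epsilon$ only relaxes the requirements, so we may assume $\epsilon\ge N^{-1/2}$. Let $\sn$ be an independent uniform position in $\{1,\dots,N\}$, and put $(X,Y,Z)=(X_\sn,Y_\sn,Z_\sn)$. Then $X\sim Q_s$. As in \cite{FWV}, Fano's inequality gives
\[
(1-\Pe)\log M-1\le I(W;\ZN\mid\Omega)\le N I(P_Y,Q_c),
\]
where $I(P_Y,Q_c)$ is the mutual information across $Q_c$ with input distribution $P_Y$. Hence $\log M=O(N)$ and
\begin{equation}
\label{eq:fano}
R\le I(P_Y,Q_c)+o(1),\qquad E[D_{xy}(X,Y)]\le\Delta+o(1).
\end{equation}
The contents are independent, and $\XN$ is independent of $W$. Therefore any function $A$ of $\Omega$ satisfies
\begin{equation}
\label{eq:dir}
I(A;\XN)\le\frac1M\sum_{w}I(A;\XN(w))\le\frac1M I\big(A;\XN(1),\dots,\XN(M)\big).
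\end{equation}
For the directory this is at most $\epsilon N$.

In the next lemma, $J$ stands for the address at which the observation meets its item. The lemma tolerates a slightly altered channel, which we need for page indexes.

\begin{lemma}
\label{lem:single}
Let $W$ be uniform and independent of $\Omega$, and let $A$ be a finite-valued function of $\Omega$. Let $\ZN$ and a finite-valued $J$ have any conditional distribution given $(\Omega,W)$. Suppose that $I(A;\XN)\le N\delta$ and $D(P_{\ZN|\Omega W}\|Q_c^N)\le N\delta$. Put
\[
U=(\sn,A,J,Z^{\sn-1},X_{\sn+1}^N),\qquad s=D(P_{Z|UXY}\|Q_c).
\]
Then
\begin{align}
Ns&\le H(J\mid\Omega,W)+N\delta,\label{eq:l1}\\
N[I(U;X)+s-I(U;Z)]&\le H(J\mid A,\ZN)+2N\delta,\label{eq:l2}\\
I(J;W\mid\Omega)+N[s-I(U;Z)]&\le H(J\mid A,\ZN)+N\delta.\label{eq:l3}
\end{align}
\end{lemma}
\begin{proof}
By convexity of divergence and the chain rule,
\begin{align*}
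Ns&\le\sum_n D(P_{Z_n|J\Omega WZ^{n-1}}\|Q_c)=D(P_{\ZN|J\Omega W}\|Q_c^N)\\
&=I(J;\ZN\mid\Omega,W)+D(P_{\ZN|\Omega W}\|Q_c^N),
\end{align*}
which gives \eqref{eq:l1}. Let $G=(A,J)$. Csisz\'ar's sum identity \cite{EK} states that
\[
\sum_n I(Z^{n-1};X_n\mid G,X_{n+1}^N)=\sum_n I(X_{n+1}^N;Z_n\mid G,Z^{n-1}).
\]
Call the common value $\Gamma$. It is finite, also in the Gaussian case, since $0\le\Gamma\le H(G)+I(\Omega,W;\ZN)$. Because $\XN$ is i.i.d., the chain rule gives
\begin{equation}
\label{eq:gamma}
NI(U;X)=I(G;\XN)+\Gamma,\qquad NI(U;Z)\ge I(G;\ZN)+\Gamma.
\end{equation}
Next, by \eqref{eq:l1},
\begin{align*}
H(J\mid A,\ZN)&=I(J;\Omega,W\mid A)+H(J\mid\Omega,W)-I(J;\ZN\mid A)\\
&\ge I(J;\Omega,W\mid A)+Ns-N\delta-I(G;\ZN).
\end{align*}
The term $I(J;\Omega,W\mid A)$ is at least $I(J;\XN\mid A)\ge I(G;\XN)-N\delta$. It is also at least $I(J;W\mid\Omega)$. Together with \eqref{eq:gamma}, these two bounds give \eqref{eq:l2} and \eqref{eq:l3}.
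\end{proof}

We shall show that, up to terms $o(1)$,
\begin{equation}
\label{eq:outer}
s\le\sigma,\qquad I(U;X)+s-I(U;Z)\le\tau,\qquad R+s-I(U;Z)\le\tau+\beta.
\end{equation}
Here $\beta=0$ for a slot index, and $\sigma=\tau=0$ for a page index.

\paragraph{Slot index.}
Let $J$ be the first selected slot that holds $W$. If there is none, let $J=W$. We treat labels and addresses as distinct symbols. The second case has probability at most $\Pe$, so
\[
H(J\mid A,\ZN)\le1+\log T+\Pe\log M.
\]
An item occupies at most $S/M$ slots on average, so $H(J\mid\Omega,W)\le\log(1+S/M)$ by Jensen's inequality. Finally, $(J,\Omega)$ determines $W$, so $I(J;W\mid\Omega)=\log M$. Lemma~\ref{lem:single} with $\delta=\epsilon$ gives \eqref{eq:outer}.

\paragraph{Page index.}
Here the addresses depend on the memory, and no single page need be associated with the item. We enlarge the directory and alter the channel until a suitable $J$ exists. Put $p=\epsilon/\Lambda$ and $\eta=\epsilon\log(2/\epsilon)$. Since $k\le k\log\Lambda\le\epsilon N$, we have $p^{-k}\le2^{\eta N}$. Also $\eta\to0$ and $k2^{-\eta N}\to0$.

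\emph{Step 1: a larger directory.}
Given $\Omega$, let $\phi_w(j)$ be the probability that page $j$ is read when $W=w$, and let $\phi(j)=M^{-1}\sum_w\phi_w(j)$. Both sum to at most $k$ over $j$. Put
\[
B'=B+\lceil\log(S+1)\rceil\le2^{N(\beta+o(1))}.
\]
Call page $j$ \emph{heavy for $w$} if $\phi_w(j)>2^{-2\eta N}$, and \emph{popular} if $\phi(j)>kB'/M$. At most $k2^{2\eta N}$ pages are heavy for a given $w$. At most $M/B'$ pages are popular, so their addresses and contents fit in $M$ bits.

Let the random set $\calR$ contain each page with probability $p$, independently of the other pages and of everything else. Put $\Omega'=(\Omega,\calR)$. Let $A'$ consist of $A$ and the addresses and contents of the popular pages and of the pages in $\calR$. Then
\[
H(A'\mid\calR)\le\epsilon MN+M+pSB\le2\epsilon MN+M.
\]
Since $\calR$ is independent of the contents, \eqref{eq:dir} gives $I(A';\XN)=o(N)$.

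\emph{Step 2: keys.}
Fix $(\Omega,w)$ and an observation $z$ that is decoded as $w$. Its \emph{key} is the address of the first page read that is heavy for $w$ and not popular. If there is no such page, the key is the label $w$. Let $\mathcal N(z)$ be the set of non-popular pages read before the key, or during the whole run if the key is $w$. No page in $\mathcal N(z)$ is heavy for $w$. Call $z$ \emph{resolved} if it is decoded as $w$ and $\mathcal N(z)\subseteq\calR$.

From $(A',z)$ one can run the decoder until it stops or requests a page that is missing from $A'$. The requested addresses and the output, if any, form a list of at most $k+1$ symbols. If $z$ is resolved, this list contains its key.

\emph{Step 3: most items have enough resolved observations.}
For fixed $(\Omega,w)$, let $z,z'$ be independent with distribution $Q_c^N(\cdot\mid\YN(w))$, and put
\[
F=E_z\big[p^{-|\mathcal N(z)|}\,\mathbf 1\{z\text{ is resolved}\}\big].
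\]
Set $\mathcal N(z)=\emptyset$ when $z$ is decoded wrongly. The mean of $F$ over $\calR$ is the probability of correct decoding given $(\Omega,w)$. Its variance is
\[
E_{z,z'}\big[p^{-|\mathcal N(z)\cap\mathcal N(z')|}-1\big]
\le p^{-k}E_z\Big[\sum_{j\in\mathcal N(z)}\phi_w(j)\Big]\le k2^{-\eta N}.
\]
Call $(\Omega',w)$ \emph{good} if $F\ge1/4$. In that case the resolved observations have probability at least $2^{-\eta N}/4$. By Markov's inequality, the mean of $F$ is below $1/2$ with probability at most $2\epsilon$. By Chebyshev's inequality, $(\Omega',W)$ therefore fails to be good with probability at most $2\epsilon+16k2^{-\eta N}=o(1)$.

\emph{Step 4: change of measure.}
Keep the distribution of $(\Omega',W)$, so that \eqref{eq:fano} is unaffected. For a good pair, draw $\ZN$ from the channel conditioned on being resolved, and let $J$ be its key. For any other pair, use the true channel and let $J=W$. Under the new distribution,
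\begin{align*}
D(P_{\ZN|\Omega'W}\|Q_c^N)&\le\eta N+2=o(N),\\
H(J\mid\Omega',W)&\le\log(1+k2^{2\eta N})=o(N),\\
H(J\mid A',\ZN)&\le1+\log(k+1)+o(1)\log M=o(N).
\end{align*}
Given $\Omega'$, the variable $J$ equals a given label with probability at most $1/M$. It equals a page $j$ only if $j$ is not popular, and then with probability at most $4\cdot2^{\eta N}\phi(j)\le4\cdot2^{\eta N}kB'/M$. Hence
\[
I(J;W\mid\Omega')=H(J\mid\Omega')-H(J\mid\Omega',W)\ge\log M-N\beta-o(N).
\]
Lemma~\ref{lem:single}, applied to $(\Omega',A')$, gives \eqref{eq:outer}.

\paragraph{Passing to the limit for finite alphabets.}
Let $\sigma=0$, so that $s\to0$. By the support lemma \cite{EK}, we can replace $U$ by a variable on an alphabet of fixed size, while preserving $P_{XYZ}$, $H(X|U)$, $H(Z|U)$ and $H(Z|U,X,Y)$. This preserves every term of \eqref{eq:fano} and \eqref{eq:outer}. Take a convergent subsequence of the distributions. Its limit has $s=0$, so it factors as in \eqref{eq:factor}, and it satisfies the inequalities of the relevant theorem. A second use of the support lemma, preserving $P_{XY}$, $H(X|U)$ and $H(Z|U)$, reduces $U$ to $|\calX||\calY|+1$ values. This proves both converses. The sequence of blocklengths was arbitrary, so Corollary~\ref{cor}(b) follows as well.

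\subsection{Achievability}
\label{sec:ach}
We use a code with two layers. The encoder steers the content toward a center $U^N$. It then files the item under those satellites $V^N$ of that center which are compatible with it. The second layer is needed only when $\sigma>0$.

\begin{lemma}
\label{lem:ach}
Let the source and channel be finite or Gaussian. Let $(U,X,Y,Z)$ factor as in \eqref{eq:factor}, with $E[D_{xy}(X,Y)]\le\Delta$. Let $V$ be jointly distributed with them in any way, and assume that $I(U;X)$ and $I(V;X,Y,Z\mid U)$ are finite. Put $s=I(V;Z\mid U,X,Y)$ and $\theta=I(V;X,Y\mid U,Z)$. Then $(R,\Delta,\tau,\sigma)$ is achievable with a slot index if $R\le I(Y;Z)$, $\sigma\ge s$, and
\begin{equation}
\label{eq:inner}
\tau\ge\theta+[I(U;X)-I(U;Z)]^+,\qquad \tau\ge R+s-I(U,V;Z).
\end{equation}
\end{lemma}
\begin{proof}
Put $R_0=I(U;Z)+\tau-\theta$ and
\[
R_1=I(V;X,Y,Z\mid U)=I(V;X,Y\mid U)+s=I(V;Z\mid U)+\theta.
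\]
Then $R_0+R_1=I(U,V;Z)+\tau$, and \eqref{eq:inner} gives
\begin{equation}
\label{eq:rates}
R_0\ge\max\{I(U;X),I(U;Z)\},\qquad R_0+I(V;X,Y\mid U)\ge R.
\end{equation}
We write $\imath$ for information densities under the $N$-fold product distribution. Such a density is \emph{large} if it is at least $N(I-\epsilon)$, where $I$ is the corresponding single-letter mutual information. Let $M=\lceil2^{N(R-3\epsilon)}\rceil$.

\emph{Codebook.} Draw $L_0=\lceil2^{N(R_0+\epsilon)}\rceil$ independent centers $u(l)$ from $P_U^N$. For each $l$, draw $L_1=\lceil2^{N(R_1+\epsilon)}\rceil$ independent satellites $v(l,j)$ from $P^N_{V|U}(\cdot\mid u(l))$. The slots are the pairs $(l,j)$. Put
\[
\Theta_X(x)=\frac1{L_0}\sum_l2^{\imath(u(l);x)},\qquad \Theta_Z(z)=\frac1{L_0}\sum_l2^{\imath(u(l);z)}.
\]

\emph{Encoder.} Each content $x$ is treated separately. Choose $L=l$ with probability $2^{\imath(u(l);x)}/(L_0\Theta_X(x))$, and draw $y$ from $P^N_{Y|UX}(\cdot\mid u(L),x)$. The item claims each slot $(L,j)$ for which $\imath(v(L,j);x,y\mid u(L))$ is large. The item is \emph{abandoned} if $\Theta_X(x)<1/2$, if its distortion exceeds $\Delta+\epsilon$, or if it has more than $2^{N(s+3\epsilon)}$ claims. An abandoned item claims nothing and receives a $y$ of least distortion. Each slot holds the smallest label that claims it. For every codebook, every $l$ and every set $\mathcal B$,
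\begin{equation}
\label{eq:dom}
\Pr\{\text{not abandoned},\ L=l,\ (\XN,\YN)\in\mathcal B\}\le\frac2{L_0}P^N_{XY|U}(\mathcal B\mid u(l)).
\end{equation}

\emph{Decoder.} Select the slots for which $\imath(u(l),v(l,j);z)$ is large, provided there are at most $2^{N(\tau+5\epsilon)}$ of them. Output the unique label $w$ in them for which $\imath(y(w);z)$ is large. Otherwise declare an error.

\emph{Analysis.} The soft covering lemma \cite{Cuff} states that $E|\Theta_X(\XN)-1|\to0$ if the rate of the centers exceeds $I(U;X)$, and that the convergence is exponential for finite alphabets. So $\Theta_X(\XN)\ge1/2$ with high probability. Moreover, up to a vanishing total variation distance, we may assume for the presented item that $L$ is uniform and $\XN$ is drawn from $P^N_{X|U}(\cdot\mid u(L))$. Then $(u(L),\XN,\YN,\ZN)$ is i.i.d.\ and independent of the other centers. Given the centers, it is also independent of the satellites. Each of the following holds with probability tending to one.
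\begin{enumerate}
\item The item is not abandoned, and $\imath(\YN;\ZN)$ is large. Indeed, the expected number of claims is at most $L_12^{-N(I(V;X,Y|U)-\epsilon)}\le2\cdot2^{N(s+2\epsilon)}$, and the rest is the law of large numbers.

\item Some slot $(L,j)$ passes both the encoder's test and the decoder's test. To see this, consider the sequences $v$ that pass both tests and satisfy $\imath(v;\XN,\YN,\ZN\mid u(L))\le N(R_1+\epsilon/2)$. Let $\pi$ be their probability under $P^N_{V|UXYZ}$. Then $E[\pi]\to1$. Each satellite of $u(L)$ is such a sequence with probability at least $\pi2^{-N(R_1+\epsilon/2)}$. All of them miss with probability at most $E[\exp(-\pi2^{N\epsilon/2})]\to0$.

\item We have $\Theta_Z(\ZN)\le2^{N\epsilon}$, and the decoder's limit is respected. Indeed, the term $l=L$ contributes at most 1 to $\Theta_Z(\ZN)$ with high probability by \eqref{eq:rates}, and the other terms have total mean at most 1. Averaging $2^{\imath(u,v;z)}$ over $P^N_{V|U}$ gives $2^{\imath(u;z)}$. So, given the centers and $z$, the expected number of slots that pass is at most
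\[
L_0L_1\Theta_Z(z)2^{-N(I(U,V;Z)-\epsilon)}\le4\cdot2^{N(\tau+4\epsilon)}.
\]

\item No other item claims the first slot found in 2. Given the codebook, the other items are independent of the presented one. By \eqref{eq:dom} and Markov's inequality, the probability of such a claim is at most $2(M-1)L_0^{-1}2^{-N(I(V;X,Y|U)-\epsilon)}$. This tends to zero by \eqref{eq:rates}.

\item No other non-abandoned item has $\imath(y;\ZN)$ large. Since $U-Y-Z$ is a Markov chain, averaging $2^{\imath(y;z)}$ over $P^N_{Y|U}$ gives $2^{\imath(u;z)}$. By \eqref{eq:dom}, the probability that such an item exists is at most
\begin{equation}
\label{eq:false}
2(M-1)\Theta_Z(z)2^{-N(I(Y;Z)-\epsilon)}\le2\cdot2^{-N\epsilon}.
\end{equation}
\end{enumerate}
When all five hold, the decoder is correct. Hence some codebook has $\Pe\to0$. Abandoned items are errors and have bounded distortion (zero in the Gaussian case), so the average distortion is at most $\Delta+\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the lemma follows.
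\end{proof}

Taking $V$ constant proves the achievability in Theorem~\ref{thm:slot}.

\paragraph{Page index.}
Take a distribution as in Theorem~\ref{thm:page}. We may assume that $I(Y;Z)>0$. We may also assume that $I(U;X)<I(U;Z)$. To arrange this, with a small probability $\gamma$ draw $U=Y$ from $P_Y$ independently of $X$, and record in $U$ whether this was done. The distribution of $Y$ is unchanged and $I(U;Z)$ does not decrease. The difference $I(U;Z)-I(U;X)$ becomes at least $\gamma I(Y;Z)$, and the distortion grows by $O(\gamma)$.

It suffices to treat $R=\min\{I(Y;Z),I(U;Z)+\beta\}$, which is at least $I(U;Z)$. Use the encoder above without satellites, with
\[
L_0=\lceil2^{N(I(U;Z)-2\epsilon)}\rceil,\qquad M=\lceil2^{N(R-5\epsilon)}\rceil.
\]
For small $\epsilon$, soft covering still applies. With high probability, $L$ is now the only $l$ for which $\imath(u(l);\ZN)$ is large, so the decoder finds it.

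Page $l$ lists the labels and modified sequences of up to $\lceil2^{N(R-I(U;Z))}\rceil$ non-abandoned items that chose $l$. By \eqref{eq:dom} and Markov's inequality, the page of the presented item overflows with probability at most $2\cdot2^{-3N\epsilon}$. The decoder reads this page and applies the same final test. Now $\Theta_Z(\ZN)\le2^{3N\epsilon}$ with high probability, so \eqref{eq:false} holds again. We have $k=1$, $B\le2^{N(\beta+\epsilon)}$ and $SB\le M2^{4N\epsilon}$. This completes the proof of Theorem~\ref{thm:page}.

\paragraph{Polynomial time for finite alphabets.}
Let $R<C_0(\Delta)$. As above, choose a distribution and a center rate $R_0$ with $\max\{R,I(U;X)\}<R_0<I(U;Z)$. Apply the one-layer code separately to blocks of length $N_0=\lceil c\log N\rceil$. The leftover symbols add $o(1)$ to the distortion. By exponential soft covering and Chernoff bounds, for some codebook a block is abandoned or its center is decoded wrongly with probability exponentially small in $N_0$. For a large constant $c$ this is at most $N^{-2}$. The codebook has size polynomial in $N$, so it can be searched exhaustively.

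The fingerprint of an item is its tuple of center indices. The decoder recovers it with probability $1-O(1/N)$. By \eqref{eq:dom}, a given other item has the same fingerprint with probability at most $(2/L_0)^{\lfloor N/N_0\rfloor}=2^{-N(R_0-o(1))}$, where $L_0=\lceil2^{N_0R_0}\rceil$. Thus $M=\lceil2^{NR}\rceil$ items can be told apart. A static dictionary \cite{FKS} stores $M$ keys and labels of $O(N)$ bits in $O(M)$ words of $O(N)$ bits, and it answers a query with $O(1)$ reads and arithmetic operations. This proves Corollary~\ref{cor}(a).

\subsection{Gaussian Source}
\label{sec:gauss}
Let $Q_s$ be Gaussian with mean zero and variance $V_X>0$. Let the channel add white Gaussian noise of variance $V_N>0$, and let the distortion be the squared error. Consider pairs $a,b\ge0$ with
\begin{equation}
\label{eq:ab}
(a-\sqrt{V_X})^2+b^2\le\Delta.
\end{equation}
The content will be scaled to power $a^2$, and a signal of power $b^2$ will steer it toward a center. Put
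\[
m=b^2+V_N,\qquad \rho=\frac a{\sqrt{a^2+m}},\qquad \mu=\frac12\log\frac m{V_N},\qquad C_{ab}=\frac12\log\frac{a^2+m}{V_N}.
\]
With $g(r)=\sqrt{1-2^{-2r}}$, define for $\lambda,t\ge0$
\[
\kappa(\lambda,t)=\big[\rho\,2^{-\lambda-t}-g(\lambda)g(t)\big]^+,\qquad
\ell(\lambda,t)=-\frac12\log\big(1-\kappa(\lambda,t)^2\big).
\]

\begin{theorem}
\label{thm:gauss}
For this source and channel, and for $0\le\sigma\le\tau$, the largest rate achievable with a slot index is
\begin{equation}
\label{eq:gslot}
\max_{a,b}\Big\{C_{ab}-\big[\ell(\sigma+\mu,\tau+\mu)-\tau\big]^+\Big\},
\end{equation}
where the maximum is over \eqref{eq:ab}. For $\sigma>\tau$, \eqref{eq:gslot} is an upper bound. For every $\beta\ge0$, the largest rate achievable with a page index is
\begin{equation}
\label{eq:gpage}
\max_{a,b}\Big\{C_{ab}-\big[\ell(\mu,\mu)-\beta\big]^+\Big\}.
\end{equation}
\end{theorem}

The quantity $\mu$ is the watermarking capacity of the steering signal. Inside $\ell$, it counts in full toward both the memory exponent and the search exponent.

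The converse needs an entropy inequality. For a Gaussian pair it is a form of the region that Yu \cite{Yu} obtained from hypercontractivity. An active encoder can make the pair non-Gaussian, so we give a proof that uses only second moments.

\begin{lemma}
\label{lem:ext}
Let $E[\xi^2]=E[\zeta^2]=1$ and $E[\xi\zeta]=\rho\in[0,1)$. Put $h_0=\frac12\log(2\pi e(1-\rho^2))$. If $\lambda,t\ge0$ and
\[
h(\zeta\mid\xi,U)\ge h_0-\lambda,\qquad h(\xi\mid\zeta,U)\ge h_0-t,
\]
then $I(\xi;\zeta\mid U)\ge\ell(\lambda,t)$.
\end{lemma}
\begin{proof}
By continuity we may assume that $\lambda,t>0$, and there is nothing to prove unless $\kappa=\kappa(\lambda,t)>0$. Let $\Sigma$ be the second-moment matrix of $(\xi,\zeta)$, and put
\[
v=\frac{\big(2^tg(t),\,2^\lambda g(\lambda)\big)^{\mathsf T}}{\sqrt{1-\rho^2}},\qquad K=(\Sigma^{-1}+vv^{\mathsf T})^{-1}.
\]
Let $(\xi^*,\zeta^*)$ be centered Gaussian with covariance $K$. The entries of $K^{-1}$ show that its correlation is $\kappa$, that $h(\xi^*|\zeta^*)=h_0-t$, and that $h(\zeta^*|\xi^*)=h_0-\lambda$. By the Sherman--Morrison formula, $\Sigma=K+rr^{\mathsf T}$ with $r=Kf$, where $f$ is a positive multiple of $v$. Put $c_i=K_{ii}f_i/r_i\in(0,1)$. Then
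\begin{equation}
\label{eq:weights}
\Big(\frac1{c_1}-1\Big)\Big(\frac1{c_2}-1\Big)=\kappa^2,\qquad
r^{\mathsf T}K^{-1}r=c_1\frac{r_1^2}{K_{11}}+c_2\frac{r_2^2}{K_{22}}.
\end{equation}

Under the first identity, Nelson's hypercontractive inequality \cite{Nel} states that
\[
E[F_1(\xi^*)^{c_1}F_2(\zeta^*)^{c_2}]\le(E[F_1(\xi^*)])^{c_1}(E[F_2(\zeta^*)])^{c_2}
\]
for all $F_1,F_2\ge0$. Let $F_1$ and $F_2$ be the densities of $\xi$ and $\zeta$ given $U=u$, relative to the distributions of $\xi^*$ and $\zeta^*$. The variational formula for divergence, averaged over $u$, gives
\[
c_1D(P_{\xi|U}\|P_{\xi^*})+c_2D(P_{\zeta|U}\|P_{\zeta^*})\le D(P_{\xi\zeta|U}\|P_{\xi^*\zeta^*}).
\]
The right side equals $h(\xi^*,\zeta^*)-h(\xi,\zeta|U)+\frac{\log e}2r^{\mathsf T}K^{-1}r$, and the marginal divergences have the same form. The quadratic terms cancel by \eqref{eq:weights}. Hence the quantity
\begin{multline*}
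h(\xi,\zeta|U)-c_1h(\xi|U)-c_2h(\zeta|U)\\
=(1-c_1)h(\xi|\zeta,U)+(1-c_2)h(\zeta|\xi,U)-(c_1+c_2-1)I(\xi;\zeta|U)
\end{multline*}
is at most its value for $(\xi^*,\zeta^*)$ with $U$ constant. By hypothesis, the two entropies on the second line are at least their values for $(\xi^*,\zeta^*)$. Also $c_1+c_2-1=c_1c_2(1-\kappa^2)>0$. Therefore $I(\xi;\zeta|U)\ge I(\xi^*;\zeta^*)=\ell(\lambda,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Converse.} Take the variables that satisfy \eqref{eq:fano} and \eqref{eq:outer}. Put $a=E[XY]/\sqrt{V_X}$ and $b^2=E[Y^2]-a^2$. If $a<0$, replace $X$ by $-X$, which lowers the distortion and changes no information. Since $E[(X-Y)^2]=(a-\sqrt{V_X})^2+b^2$, along a subsequence $(a,b)$ converges to a point of \eqref{eq:ab}. We omit terms $o(1)$ from now on. By \eqref{eq:fano}, $R\le C_{ab}$.

For a slot index the channel from $Y$ to $Z$ is the true one, so
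\begin{equation}
\label{eq:mom}
E[XZ]=a\sqrt{V_X},\quad E[Z^2]=a^2+m,\quad h(Z|U,X,Y)=\tfrac12\log(2\pi eV_N)-s.
\end{equation}
The same holds in the limit for a page index. Indeed, put $e_1=E[(E[Z-Y|X,Y])^2]/V_N$ and $e_2=E[\operatorname{Var}(Z|X,Y)]/V_N$. The maximum entropy bound gives
\[
\tfrac{\log e}2\,(e_1+e_2-1-\ln e_2)\le D(P_{Z|XY}\|Q_c)\le s\to0.
\]
So $e_1\to0$ and $e_2\to1$, which implies \eqref{eq:mom}.

Let $\xi$ and $\zeta$ be $X$ and $Z$ scaled to unit second moment. By \eqref{eq:mom} and \eqref{eq:outer},
\begin{equation}
\label{eq:hz}
h(\zeta|\xi,U)\ge h(\zeta|U,X,Y)=h_0-\mu-s\ge h_0-(\sigma+\mu).
\end{equation}
Since $\xi$ is Gaussian, $h(\zeta)\le h(\xi)$. Therefore
\begin{align*}
h(\xi|\zeta,U)&=h(\zeta|\xi,U)+h(\xi|U)-h(\zeta|U)\\
&\ge h_0-\mu-s-I(U;X)+I(U;Z)\ge h_0-(\tau+\mu).
\end{align*}
Lemma~\ref{lem:ext} gives $I(X;Z|U)\ge\ell(\sigma+\mu,\tau+\mu)$. Using \eqref{eq:outer} and \eqref{eq:hz} once more,
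\begin{align*}
R-\tau-\beta&\le I(U;Z)-s=h(\zeta)-h(\zeta|\xi,U)-I(X;Z|U)-s\\
&\le C_{ab}-\ell(\sigma+\mu,\tau+\mu).
\end{align*}
Together with $R\le C_{ab}$, this proves the upper bounds in \eqref{eq:gslot} and \eqref{eq:gpage}.

\emph{Achievability.} Fix $(a,b)$ and put $\lambda=\sigma+\mu$. Let $t$ be the largest number in $[0,\tau+\mu]$ with $\rho2^{-\lambda-t}\ge g(\lambda)g(t)$. Then $\ell(\lambda,t)=\ell(\lambda,\tau+\mu)$. Define
\begin{equation}
\label{eq:qd}
q=\frac{\rho g(\lambda)+2^{t-\lambda}g(t)}{\sqrt{1-\rho^2}},\qquad
d=\frac{\rho2^{-\lambda}-2^tg(t)g(\lambda)}{\sqrt{1-\rho^2}}.
\end{equation}
Expanding the squares gives $1+q^2+d^2=2^{2t}/(1-\rho^2)$. With independent standard Gaussians $\xi,\nu_0,\nu_1,\nu_2$, let
\begin{gather*}
X=\sqrt{V_X}\,\xi,\qquad Y=a\xi+b\nu_0,\qquad Z=Y+\sqrt{V_N}\big(g(\sigma)\nu_1+2^{-\sigma}\nu_2\big),\\
U=\nu_0+\alpha_0\xi,\qquad V=\nu_1+\alpha_1\xi.
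\end{gather*}
Here $(\alpha_0,\alpha_1)$ has length $q$ and the direction of $(b,\sqrt{V_N}g(\sigma))$, a vector of length $\sqrt m\,g(\lambda)$. If $\lambda=0$, use the direction $(1,0)$. Then \eqref{eq:factor} holds, $Y$ is a function of $(U,X)$, $I(Y;Z)=C_{ab}$ and $s=\sigma$. Moreover,
\[
Z-bU-\sqrt{V_N}g(\sigma)V=\sqrt m\,2^{-\lambda}(d\xi+\nu_2).
\]
The variance of $\xi$ is thus $1-\rho^2$ given $Z$, is $1/(1+q^2)$ given $(U,V)$, and is $1/(1+q^2+d^2)$ given $(U,V,Z)$. It follows that
\begin{equation}
\label{eq:infos}
I(U,V;X\mid Z)=t,\qquad I(X;Z\mid U,V)=\ell(\lambda,t).
\end{equation}
Since $I(U,V,X;Z)=C_{ab}+s$, we get $I(U,V;Z)-s=C_{ab}-\ell(\lambda,t)$. So the second condition in \eqref{eq:inner} holds at the rate inside the maximum in \eqref{eq:gslot}.

For the first condition, put $t_0=I(U;X|Z)$. Then $\theta=t-t_0$, and
\[
I(U;X)-I(U;Z)=I(U;X|Z)-I(U;Z|X)=t_0-\mu.
\]
If $t_0\ge\mu$, the condition reads $t-\mu\le\tau$, which holds. Suppose that $t_0<\mu$. We have $\alpha_0=qg(\mu)/g(\lambda)$. This is the value of $q$ in \eqref{eq:qd} with $(\lambda,t)$ replaced by $(\mu,t')$, where $t'$ is defined by
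\[
\frac{2^{2t'}-1}{2^{2\mu}-1}=\frac{2^{2t}-1}{2^{2\lambda}-1}=:\chi.
\]
The first identity in \eqref{eq:infos} does not depend on the sign of $d$. Applied with $\sigma=0$, it shows that $t_0=t'$. Thus $\chi<1$, and
\[
2^{2\theta}=\frac{1-\chi+\chi2^{2\lambda}}{1-\chi+\chi2^{2\mu}}\le2^{2(\lambda-\mu)}=2^{2\sigma}\le2^{2\tau}.
\]
This is the only use of $\sigma\le\tau$. Lemma~\ref{lem:ach} now gives \eqref{eq:gslot}.

For \eqref{eq:gpage}, take $\sigma=\tau=0$. Then $V$ is independent of $(U,X,Y,Z)$, and $I(U;X)\le I(U;Z)=C_{ab}-\ell(\mu,\mu)$. Apply the page scheme of Section~\ref{sec:ach}. To keep the pages finite, also abandon items with $\|y\|^2>N(a^2+b^2+1)$, and store $y$ rounded to multiples of $1/N$. This takes $O(N\log N)$ bits per item. When $\|z\|=O(\sqrt N)$, rounding changes $\imath(y;z)$ by $O(1)$, which does not affect the analysis.
\end{proof}

We note three consequences.

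\emph{The cost of reaching capacity.} The rate $\CA(\Delta)$ of \cite{FWV} forces $a=\sqrt{V_X}+\sqrt\Delta$ and $b=0$. By \eqref{eq:gslot}, a slot index with $\sigma=0$ achieves it if and only if
\[
\tau\ge\tfrac12\log\big(2-2^{-2\CA(\Delta)}\big).
\]

\emph{The gain over watermarking.} Write $C_0(\Delta)$ for \eqref{eq:gpage} at $\beta=0$. For small $\Delta$ we have $\kappa(\mu,\mu)>0$ throughout \eqref{eq:ab}, and the formula becomes
\[
C_0(\Delta)=\max_{a,b}\frac12\log\Big(1+\frac{1+\rho}{1-\rho}\cdot\frac{b^2}{b^2+V_N}\Big).
\]
As $\Delta\to0$, the ratio of $C_0(\Delta)$ to the watermarking capacity $\frac12\log(1+\Delta/V_N)$ therefore tends to $(\sqrt{\mathrm{SNR}}+\sqrt{1+\mathrm{SNR}})^2$, where $\mathrm{SNR}=V_X/V_N$. At 10 dB this factor is about 42. Table~\ref{tab} lists some values. At $\Delta=V_N$, one read supports a higher rate than PCFP does with an exhaustive search.

\emph{The passive case.} For $\Delta=0$ we have $\mu=0$, so the proof does not need $\sigma\le\tau$. When $R$, $\tau$ and $\sigma$ tend to zero in fixed proportion, the region becomes $\sqrt{(1-\rho^2)R}\le\rho\sqrt\sigma+\sqrt\tau$. This is the trade-off of \cite{Laa,ALRW}.

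\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
$\Delta/V_N$ & 0.01 & 0.1 & 1\\
\hline
Watermarking & 0.007 & 0.069 & 0.500\\
ACFP with one read, $C_0(\Delta)$ & 0.249 & 1.089 & 1.965\\
ACFP with unlimited search, $\CA(\Delta)$ & 1.771 & 1.856 & 2.098\\
\hline
\end{tabular}
\caption{Rates in bits per symbol at $\mathrm{SNR}=10$ dB. The capacity of PCFP is 1.730.}
\label{tab}
\end{table}

\section{Conclusions}
\label{sec:concl}
We determined how identification rate, modification distortion and search complexity trade off in ACFP with near-linear memory, for finite and Gaussian memoryless models. The results cover non-adaptive slot indexes and arbitrary data structures with few reads. In both models, search of subexponential cost reaches the same largest rate $C_0(\Delta)$. In the Gaussian case we also solved the slot model for every memory exponent up to the search exponent.

Two questions remain open. We have not shown that our bounds for slot indexes meet for finite alphabets with $\sigma>0$, or for the Gaussian source with $\sigma>\tau$ and $\Delta>0$. For unrestricted adaptive search above $C_0(\Delta)$, our lower bound on the number of short reads is only linear in $N$, whereas the bound for slot indexes is exponential.

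\end{document}
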